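# A Proximal Newton-Type Method That Converges Superlinearly without Metric Subregularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mordukhovich, Yuan, Zeng and Zhang proved that a regularized proximal Newton method for composite convex problems converges superlinearly if the loss has a Lipschitz Hessian and the subgradient mapping is metrically $q$-subregular with $q>1/2$. We keep their Newton step and replace their line search by corrections based on cutting planes and polynomial interpolation. For every $C^\infty$ convex loss with Lipschitz gradient and every closed convex regularizer such that a solution exists, the resulting method reaches residual $\varepsilon$ after $o(\log(1/\varepsilon))$ evaluations of derivatives of the loss. No subregularity, error bound or growth condition is required. If the gradient has only finite Hölder smoothness $\sigma$, the same method needs $O(\log\log(1/\varepsilon))$ evaluations whenever $q>1/\sigma$, and it retains the earlier rates under the earlier hypotheses. Lower bounds show that no deterministic method can improve the threshold $1/\sigma$ or the rate obtained for $C^\infty$ losses.

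## 1. Introduction

This paper concerns the composite convex problem
$$\min_{x\in\mathbb R^n}F(x):=f(x)+g(x)\tag{1.1}$$
with a smooth *loss* $f$ and an extended-real-valued *regularizer* $g$. Optimality is measured by the norm of the prox-gradient mapping
$$\mathcal G(x):=x-\operatorname{Prox}_g\big(x-\nabla f(x)\big).$$
Proximal Newton-type methods repeatedly minimize the sum of $g$ and a quadratic model of $f$. They spend work on these subproblems in exchange for few evaluations of derivatives of $f$.

Their superlinear convergence was proved under strong convexity by Lee, Sun and Saunders [8], and under Lipschitzian error bounds by Fischer [5] and by Yue, Zhou and So [19]. Mordukhovich, Yuan, Zeng and Zhang [12, Theorem 4.1] assumed only a locally Lipschitz Hessian and metric $q$-subregularity of $\partial F$ with $q\in(1/2,1]$. Regularizing the Hessian by $c\|\mathcal G(x^k)\|^\rho I$ with $\rho\in[1/2,q]$, they obtained
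$$\|\mathcal G(x^{k+1})\|=O\big(\|\mathcal G(x^k)\|^{\rho+q}\big).\tag{1.2}$$
Nonconvex versions appear in [10, 17]. Lee and Wright [7] allow a Hessian that is Hölder continuous with exponent $p$, provided that $(1+p)q>1$, and a uniformly continuous Hessian when $q=1$. Higher smoothness of $f$ is exploited in [3, 4, 18] under uniform convexity or related conditions.

All these superlinear rates rest on polynomial growth of $F$ away from its minimizers. In fixed dimension, cutting-plane methods need no such growth, but their guarantee of $O(\log(1/\varepsilon))$ evaluations is only a linear rate [6, 13]. We show that smoothness of the loss alone suffices for a superlinear rate. Our *standing assumptions*, which follow from those of [12], are these.

**Assumption 1.1.**

- **(i)** $f\colon\mathbb R^n\to\mathbb R$ is convex and differentiable, and $\nabla f$ is Lipschitz continuous with constant $L_1$.
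- **(ii)** $g\colon\mathbb R^n\to(-\infty,\infty]$ is proper, lower semicontinuous and convex.
- **(iii)** The solution set $\mathcal X^*$ of (1.1) is nonempty. The optimal value is denoted by $F^*$.

Let $N(\varepsilon)$ be the number of evaluations of $\nabla f$ used to produce an iterate with $\|\mathcal G(x^k)\|\le\varepsilon$. It includes every evaluation at an auxiliary point, and it also bounds the number of Hessian approximations. The *main contributions* are as follows. The first three concern a single algorithm, which is not given $L_1$, $q$ or the degree of smoothness.

1. If $f$ is $C^\infty$ near the limit of the iterates, then $N(\varepsilon)=o(\log(1/\varepsilon))$. Thus the residual converges *R-superlinearly per evaluation, for every regularizer and without any subregularity* (Theorem 4.1). This is the principal result.
2. Under Assumption 1.1 alone, the *whole sequence* of iterates converges to a solution, and $N(\varepsilon)=O(\log(1/\varepsilon))$ (Theorems 3.1 and 4.1).
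3. If $\nabla f$ has Hölder smoothness $\sigma$ and $\partial F$ is metrically $q$-subregular with $q>1/\sigma$, then $N(\varepsilon)=O(\log\log(1/\varepsilon))$. Under the hypotheses of [12, Theorem 4.1], where $\sigma=2$, the rate (1.2) is retained (Theorem 5.1).
4. The conditions for superlinear convergence are *sharp* for deterministic methods. In particular, no finite order of smoothness can replace $C^\infty$ in the principal result (Theorem 6.1).

Some change to the algorithm of [12] is unavoidable: for $g=0$ and $f(x)=x^4$ near the origin, exact regularized Newton steps satisfy $|x^{k+1}|\ge\frac23|x^k|$. Our correction uses a few cuts to confine its target to a thin slab. Across that slab $\nabla f$ is almost a polynomial, so one variable can be eliminated at the cost of a few evaluations per subsequent cut. Repeating this $n$ times with rapidly increasing degrees costs an arbitrarily small multiple of $\log(1/\varepsilon)$.

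Several ingredients are known. These are the ellipsoid method [6, 13], Rockafellar's inexact proximal point criterion [15], and the replacement of higher derivatives by gradient samples [14]. Thin directions of convex bodies are exploited for other purposes in [9, 11], and the threshold $1/\sigma$ agrees with that of tensor methods for uniformly convex problems [4]. To our knowledge, the elimination scheme of Lemma 3.2 and the principal result are new.

The results are asymptotic, and the dimension is fixed. Work involving only $g$ and models of $f$ is not included in $N(\varepsilon)$, just as subproblem work is not included in (1.2). For our corrections this work is polynomial in $\log(1/\varepsilon)$. The constants grow very quickly with $n$, and we make no claim of practical efficiency.

Section 2 collects preliminaries. Section 3 presents the algorithm and proves its global convergence. Sections 4 and 5 establish the rates without and with subregularity, and Section 6 contains the lower bounds.

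## 2. Preliminaries from Variational Analysis and Approximation

The mapping $\partial F$ is *metrically $q$-subregular* at $(\bar x,0)$, where $\bar x\in\mathcal X^*$, if there is $\kappa>0$ such that
$$\operatorname{dist}(x;\mathcal X^*)\le\kappa\operatorname{dist}(0;\partial F(x))^q\quad\text{for all $x$ near }\bar x.$$
We consider $q\in(0,1]$, since the property with $q>1$ implies the one with $q=1$.

**Definition 2.1.** Let $\sigma\ge1$, let $p:=\lceil\sigma\rceil-1$, and let $\Omega$ be an open ball. We write $f\in\mathcal S^\sigma(\Omega)$ if $\nabla f$ is $p$ times differentiable on $\Omega$ and its $p$th derivative is Hölder continuous there with exponent $\sigma-p\in(0,1]$.

Thus $\sigma=1$ means a Lipschitz gradient and $\sigma=2$ a Lipschitz Hessian. The classes decrease as $\sigma$ increases. The following facts are taken from [12, Section 2].

**Proposition 2.1.** *The mapping $\mathcal G$ is Lipschitz continuous with constant $2+L_1$ and vanishes exactly on $\mathcal X^*$. If $\partial F$ is metrically $q$-subregular at $(\bar x,0)$ with $q\in(0,1]$, then $\operatorname{dist}(x;\mathcal X^*)=O(\|\mathcal G(x)\|^q)$ for $x$ near $\bar x$.*

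The Moreau envelope $g_\mu(y):=\min_u\{g(u)+\|u-y\|^2/(2\mu)\}$ is finite and convex. Its gradient is $1/\mu$-Lipschitz and satisfies
$$\nabla g_\mu(y)=\mu^{-1}\big(y-\operatorname{Prox}_{\mu g}(y)\big)\in\partial g\big(\operatorname{Prox}_{\mu g}(y)\big);$$
see [2]. Given $x\in\mathbb R^n$ and $\lambda,\mu\in(0,1]$, put
$$\Phi(y):=f(y)+g_\mu(y)+\frac\lambda2\|y-x\|^2,\qquad z:=\operatorname{argmin}\Phi,\qquad\Lambda:=L_1+1+\frac1\mu.\tag{2.1}$$
Then $\Phi$ is $\lambda$-strongly convex and $\nabla\Phi$ is $\Lambda$-Lipschitz.

**Proposition 2.2.** *Let $x^*\in\mathcal X^*$ and $\beta:=2(1+L_1)\|\nabla f(x^*)\|$. Then*
$$\max\{\|z-x^*\|,\|z-x\|\}\le\|x-x^*\|+\beta\mu/\lambda.\tag{2.2}$$
*Moreover, every $y\in\mathbb R^n$ satisfies*
$$\|\mathcal G(y)\|\le3\|\nabla\Phi(y)\|+3\lambda\|y-x\|+2\mu\|\nabla f(y)\|.\tag{2.3}$$

*Proof.* Let $A:=\nabla f+\nabla g_\mu$ and $J:=(I+A/\lambda)^{-1}$, so that $z=J(x)$. Both $J$ and $I-J$ are nonexpansive. Put $\zeta:=\nabla f(x^*)$ and $u:=x^*-\mu\zeta$. Since $-\zeta\in\partial g(x^*)$, we have $\operatorname{Prox}_{\mu g}(u)=x^*$ and $\nabla g_\mu(u)=-\zeta$. Hence $\|A(u)\|\le L_1\mu\|\zeta\|$.

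The point $x':=u+A(u)/\lambda$ satisfies $J(x')=u$ and $\|x'-x^*\|\le(1+L_1)\|\zeta\|\mu/\lambda$. Now (2.2) follows from
$$\|z-x^*\|\le\|x-x'\|+\|u-x^*\|,\qquad\|z-x\|\le\|x-x'\|+\|x'-u\|.$$

For (2.3), let $v:=\nabla g_\mu(y)$ and $y':=y-\mu v$. Then $v\in\partial g(y')$, that is, $y'=\operatorname{Prox}_g(y'+v)$. Nonexpansiveness of $\operatorname{Prox}_g$ gives
$$\|\mathcal G(y)\|\le\|y-y'\|+\|y'+v-y+\nabla f(y)\|\le2\mu\|v\|+\|A(y)\|.$$
It remains to use $\|v\|\le\|A(y)\|+\|\nabla f(y)\|$ and $A(y)=\nabla\Phi(y)-\lambda(y-x)$. ∎

A *box* of dimension $d\in\{0,\dots,n\}$ is a set
$$Q=\Big\{\bar y+\sum_{i=1}^dt_iu_i\ \Big|\ |t_i|\le\delta_i\Big\}$$
with center $\bar y$, orthonormal directions $u_i$ and half-widths $\delta_i>0$. Given positive integers $m_1,\dots,m_d$, take as nodes for $t_i$ the midpoints of $m_i$ equal subintervals of $[-\delta_i,\delta_i]$. Let $P\colon Q\to\mathbb R^n$ be the polynomial of degree less than $m_i$ in each $t_i$ that interpolates $\nabla f$ on the product grid. Computing it takes $m_1\cdots m_d$ evaluations.

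**Proposition 2.3.** *Suppose that $f\in\mathcal S^{\sigma_i}(\Omega)$ and $\sigma_i\le m_i$ for $i=1,\dots,d$. There is a constant $C$, independent of the box $Q\subset\Omega$, such that*
$$\max_Q\|P-\nabla f\|\le C\sum_{i=1}^d\delta_i^{\sigma_i}.$$

*Proof.* Let $\mathcal I_i$ denote interpolation in $t_i$. Its operator norm for the supremum norm depends only on $m_i$. On each segment of $Q$ parallel to $u_i$, the mapping $\nabla f$ differs by $O(\delta_i^{\sigma_i})$ from its Taylor polynomial of degree $\lceil\sigma_i\rceil-1<m_i$. Since $\mathcal I_i$ reproduces that polynomial, $(I-\mathcal I_i)\nabla f=O(\delta_i^{\sigma_i})$ uniformly. The claim follows from the identity
$$I-\mathcal I_1\cdots\mathcal I_d=\sum_{i=1}^d\mathcal I_1\cdots\mathcal I_{i-1}(I-\mathcal I_i).\qquad∎$$

Finally, we recall the basic step of the ellipsoid method [6, Chapter 3]. Let $E$ be an ellipsoid with center $w$ in a Euclidean space of dimension $d\in\{1,\dots,n\}$, and let $v\ne0$. The set $\{y\in E\mid\langle v,y-w\rangle\le0\}$ lies in an explicitly computable ellipsoid of volume at most $e^{-1/(2d+2)}\operatorname{vol}E$. We call passing to this ellipsoid a *cut with $v$*. With $\omega:=2n(n+1)$ and $t\in(0,1)$, it follows that
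$$\lceil\omega\log(1/t)\rceil\text{ cuts multiply the volume by at most }t^d.\tag{2.4}$$

## 3. The Corrected Algorithm and Its Global Convergence

We first describe two procedures for minimizing the function $\Phi$ in (2.1). Both take a tolerance $\eta\in(0,1)$. The first works on a box and evaluates $\nabla f$ only at the interpolation nodes.

**Procedure BOX** (input: $\Phi$, a box $Q$, node numbers $m_1,\dots,m_d$, and $\eta$).

1. If $d=0$, return $\bar y$. Otherwise compute $P$ and define on $Q$
$$T(y):=P(y)+\nabla g_\mu(y)+\lambda(y-x),$$
$$\widetilde\Phi(y):=\int_0^1\big\langle P(\bar y+t(y-\bar y)),y-\bar y\big\rangle\,dt+g_\mu(y)+\frac\lambda2\|y-x\|^2.$$
2. In the affine hull of $Q$, start from the ellipsoid with center $\bar y$ and semiaxes $\sqrt d\,\delta_iu_i$, and make $\lceil\omega\log(2n/\eta)\rceil$ cuts. At a center outside $Q$, cut with the outer normal of a violated constraint. At a center $y\in Q$, cut with the projection of $T(y)$ onto $\operatorname{span}\{u_1,\dots,u_d\}$, and stop cutting if this projection is zero.
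3. Among the examined centers in $Q$, return one with the least value of $\widetilde\Phi$.

The model $\widetilde\Phi$ need not be convex. The next lemma uses only the convexity of $\Phi$.

**Lemma 3.1.** *Let $y_Q$ minimize $\Phi$ on $Q$. Suppose that $\|P-\nabla f\|\le e$ on $Q$ and that $\|y-z\|\le D$ for all $y\in Q$. Then the output $\hat y$ of BOX satisfies*
$$\|\hat y-y_Q\|^2\le\frac{12eD+\eta\Lambda D^2}{\lambda}.\tag{3.1}$$

*Proof.* We may assume $d\ge1$. Put $Q_\eta:=y_Q+\eta(Q-y_Q)\subset Q$. We claim that some examined center $y\in Q$ and some $y'\in Q_\eta$ satisfy
$$\langle T(y),y'-y\rangle\ge0.$$
This is clear if the cutting stops early. Otherwise, the initial ellipsoid contains $Q$ and has volume at most $n^d\operatorname{vol}Q$. By (2.4), the final one has volume at most $(\eta/2)^d\operatorname{vol}Q<\operatorname{vol}Q_\eta$. Some cut therefore discards a point of $Q_\eta$. Cuts at centers outside $Q$ discard no point of $Q$, so the claim follows.

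Since $\operatorname{diam}Q\le2D$ and $\max_Q\Phi\le\Phi(z)+\Lambda D^2/2$, convexity gives
$$\Phi(y)\le\Phi(y')+\langle\nabla\Phi(y),y-y'\rangle\le\Phi(y')+2eD\le\Phi(y_Q)+\tfrac12\eta\Lambda D^2+2eD.$$
On $Q$ we have $|\widetilde\Phi-\Phi+f(\bar y)|\le2eD$, and so $\Phi(\hat y)\le\Phi(y)+4eD$. Strong convexity gives $\frac\lambda2\|\hat y-y_Q\|^2\le\Phi(\hat y)-\Phi(y_Q)$, which proves (3.1). ∎

The second procedure eliminates the variables one at a time. To describe and analyze it, we translate the coordinates so that $x=0$.

**Procedure SWEEP** (input: $\Phi$, a radius $R>0$, an integer $m\ge1$, and $\eta$).

Put
$$m_i:=m^{2^{i-1}},\qquad\delta_i:=R\,\eta^{1/m_i}.\tag{3.2}$$
At the start of stage $i\in\{1,\dots,n+1\}$, orthonormal vectors $u_l$ and numbers $s_l$ are available for $l<i$. Let $W_i:=\{u_1,\dots,u_{i-1}\}^\perp$ and
$$Q_i(w):=\Big\{w+\sum_{l<i}t_lu_l\ \Big|\ |t_l-s_l|\le\delta_l\Big\},\qquad w\in W_i.$$
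To *probe* $w$ means to apply BOX to $Q_i(w)$ with node numbers $m_1,\dots,m_{i-1}$ and to evaluate $\nabla\Phi$ at its output $y$. Let $v$ denote the projection of $\nabla\Phi(y)$ onto $W_i$.

1. In stage $i\le n$, start from the ball of radius $R$ about $0$ in $W_i$ and make $\lceil\omega\log(1/\eta)/m_i\rceil$ cuts. At a center $w$ with $\|w\|>R$, cut with $w$. At any other center $w$, probe $w$ and cut with $v$. If $v=0$, go directly to item 4.
2. At the end of stage $i\le n$, let $u_i\in W_i$ be a unit vector along a shortest axis of the last ellipsoid. Let $s_i$ be the inner product of $u_i$ with the center of that ellipsoid.
3. In stage $n+1$, probe the only point of $W_{n+1}=\{0\}$.
4. Among the outputs $y$ of all probes, return one with the least $\|\nabla\Phi(y)\|$.

**Lemma 3.2.** *Let $C_n:=2n\omega+2(n+1)$.*

**(i)** *If $m^{2^n}\le\log(1/\eta)$, then SWEEP evaluates $\nabla f$ at most $C_n\log(1/\eta)/m$ times.*

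**(ii)** *Suppose that $\|z-x\|\le R$. Suppose also that the interpolation error is at most $e$ on every box in the closed ball of radius $4nR$ about $x$ that has half-widths $\delta_1,\dots,\delta_d$ and node numbers $m_1,\dots,m_d$ for some $d\le n$. Then the output satisfies*
$$\|\nabla\Phi(y)\|\le\frac{2\Lambda^2\Delta}\lambda,\qquad\text{where }\ \Delta:=\Big(\frac{12eD+\eta\Lambda D^2}\lambda\Big)^{1/2},\quad D:=5nR.\tag{3.3}$$

*Proof.* (i) The degrees in (3.2) satisfy $m_1\cdots m_{i-1}=m_i/m$. A probe in stage $i$ therefore costs at most $2m_i/m$ evaluations. The total is at most
$$\sum_{i=1}^n\Big(\frac{\omega\log(1/\eta)}{m_i}+1\Big)\frac{2m_i}m+\frac{2m_{n+1}}m\le\frac{2n\omega\log(1/\eta)+2(n+1)m^{2^n}}m.$$

(ii) Suppose that the output of every probe violates (3.3). We show by induction that each stage $i\le n+1$ is reached, with
$$|\langle u_l,z\rangle-s_l|\le\delta_l\quad\text{for all }l<i.\tag{3.4}$$
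This is vacuous for $i=1$. Assume it for some $i$, and let $z_i$ be the projection of $z$ onto $W_i$.

Consider a probe of $w$ in stage $i$, with box $Q=Q_i(w)$ and output $y$. We have $\|w\|\le R$, $\delta_l\le R$ and $|s_l|\le2R$. Hence $Q$ lies in the ball of radius $4nR$, and Lemma 3.1 gives $\|y-y_Q\|\le\Delta$. Since $y$ violates (3.3), we also have $\|y-z\|\ge\|\nabla\Phi(y)\|/\Lambda>2\Lambda\Delta/\lambda$. As $\Lambda\ge\lambda$, it follows that
$$\|y_Q-z\|>\Lambda\Delta/\lambda.\tag{3.5}$$

By (3.4), the point $y':=w+z-z_i$ belongs to $Q$, so $\langle\nabla\Phi(y_Q),y_Q-y'\rangle\le0$. The vector $y'-z=w-z_i$ is the projection of $y_Q-z$ onto $W_i$. Therefore
$$\begin{aligned}\lambda\|y_Q-z\|^2&\le\langle\nabla\Phi(y_Q),y_Q-z\rangle\le\langle\nabla\Phi(y_Q),w-z_i\rangle\\&\le\langle v,w-z_i\rangle+\Lambda\Delta\|y_Q-z\|.\end{aligned}$$
Together with (3.5), this yields
$$\langle v,w-z_i\rangle>0.\tag{3.6}$$

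Let $i\le n$. By (3.6), every probe gives $v\ne0$ and a cut that retains $z_i$. Since $\|z_i\|\le R$, the initial ball contains $z_i$, and cuts at centers with $\|w\|>R$ retain it too. Thus the last ellipsoid contains $z_i$. By (2.4), the geometric mean of its semiaxes is at most $R\eta^{1/m_i}=\delta_i$, and hence so is the shortest semiaxis. Since $\langle u_i,z\rangle=\langle u_i,z_i\rangle$, this proves (3.4) for $i+1$.

In stage $n+1$ we have $w=z_{n+1}=0$, which contradicts (3.6). ∎

We can now state the method. Its first step uses the subproblem and the residual criterion of [12].

**Algorithm 1 (corrected proximal Newton-type method).**

Choose $x^0\in\mathbb R^n$, $c,\bar\alpha>0$, $\nu\in[0,1)$, $\rho\in(0,1]$, $\varrho\ge\rho$ and an integer $j_0\ge1$. For $k=0,1,\dots$, stop if $\mathcal G(x^k)=0$. Otherwise put
$$r_k:=\min\{\|\mathcal G(x^k)\|,2^{-k-j_0}\},\qquad\ell_k:=\log(1/r_k),\qquad\theta_k:=(k+1)^{-2}.$$
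Let $\Phi$ be given by (2.1) with $x=x^k$, $\mu=r_k^4$ and the value of $\lambda$ specified below. We use the tests
$$\|\mathcal G(y)\|\le r_k^{1+1/j_k},\tag{3.7}$$
$$\|\nabla\Phi(y)\|\le\lambda\theta_k.\tag{3.8}$$
The iteration ends as soon as a point is accepted, and that point becomes $x^{k+1}$.

- **Step 1 (Newton step).** Choose a symmetric positive semidefinite matrix $B_k$. Put $\alpha_k:=\min\{\bar\alpha,c\|\mathcal G(x^k)\|^\rho\}$ and $H_k:=B_k+\alpha_kI$. Find $\hat x^k$ such that
$$\xi^k:=\hat x^k-\operatorname{Prox}_g\big(\hat x^k-\nabla f(x^k)-H_k(\hat x^k-x^k)\big)$$
satisfies $\|\xi^k\|\le\nu\min\{\|\mathcal G(x^k)\|,\|\mathcal G(x^k)\|^{1+\varrho}\}$. Accept $\hat x^k$ if it passes (3.7) and $\|\hat x^k-x^k\|\le\theta_k$.

- **Step 2 (local correction).** For each $m\in\{1,\dots,j_k\}$ and all $a,b\in\{\frac1m,\frac2m,\dots,1\}$, make the following trial. Put $\lambda:=r_k^b$, $\eta:=r_k^{32}$ and $y:=x^k$. For $t=a,a+\frac1m,\dots,8$, replace $y$ by the output of BOX on the coordinate cube with center $y$, half-width $r_k^t$ and $m$ nodes per direction. Accept the final $y$ if it passes (3.7) and (3.8).

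- **Step 3 (global correction).** Put $\lambda:=r_k^2$. Let $R$ be the least number of the form $2^i$, $i\in\mathbb Z$, with $R^{-2^n}\le32\ell_k$. Run SWEEP with
$$m:=\max\{1,1/R\},\qquad\eta:=r_k^{32\max\{1,R\}}.$$
Accept its output if it passes (3.8). Otherwise double $R$ and repeat.

Set $j_{k+1}:=j_k+1$ if Step 3 was used, and $j_{k+1}:=j_k$ otherwise.

By Lemma 3.2(i), the sweep with radius $R$ in Step 3 costs at most $32C_nR\ell_k$ evaluations. Summing over the doubled radii shows that
$$\text{Step 3 costs at most }64C_nR\ell_k\text{ evaluations if it ends with radius }R.\tag{3.9}$$
From now on we assume that the algorithm does not stop at an exact solution.

**Theorem 3.1.** *Under Assumption 1.1, every iteration of Algorithm 1 is well defined and finite, and $\{x^k\}$ converges to some $\bar x\in\mathcal X^*$. There is $k_0$ such that, for all $k\ge k_0$, we have $r_k=\|\mathcal G(x^k)\|$ and*
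$$r_{k+1}\le\begin{cases}r_k^{1+1/j_k}&\text{if iteration $k$ ends in Step 1 or Step 2},\\ r_k^{3/2}&\text{if it ends in Step 3}.\end{cases}\tag{3.10}$$

*Proof.* Since $H_k$ is positive definite, the function $\langle\nabla f(x^k),y-x^k\rangle+\frac12\langle H_k(y-x^k),y-x^k\rangle+g(y)$ has a minimizer, and this point gives $\xi^k=0$. Thus Step 1 is well defined. Step 2 is finite by construction.

In Step 3, fix $k$ and let $R\ge\max\{1,\|z-x^k\|\}$. Then all $m_i$ equal $1$, and Lemma 3.2(ii) applies with $e=L_1\sqrt n\,R\eta$. As $R\to\infty$ we get $\Delta^2=O(R^2r_k^{32R})\to0$, so (3.8) eventually holds.

By strong convexity, (3.8) implies $\|y-z\|\le\theta_k$. In Steps 2 and 3 we have $\mu/\lambda\le r_k^2$. Hence (2.2) and the acceptance rule of Step 1 give, in all cases,
$$\|x^{k+1}-x^*\|\le\|x^k-x^*\|+\theta_k+\beta r_k^2\qquad(x^*\in\mathcal X^*).$$
The added terms are summable. Therefore $\{x^k\}$ is bounded and $\|x^k-x^*\|$ converges for each $x^*\in\mathcal X^*$.

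If iteration $k$ ends in Step 3, then (2.3), (3.8) and boundedness give $\|\mathcal G(x^{k+1})\|=O(r_k^2)$. This is at most $r_k^{3/2}$ for large $k$. Otherwise (3.7) holds, and $r_k^{1/j_k}\le1/2$ because $j_k\le j_0+k$. In both cases,
$$\|\mathcal G(x^{k+1})\|\le r_k/2\le2^{-k-1-j_0}$$
for large $k$. This proves that $r_{k+1}=\|\mathcal G(x^{k+1})\|$ and that (3.10) holds.

In particular $\mathcal G(x^k)\to0$, so any cluster point $\bar x$ belongs to $\mathcal X^*$. The convergent sequence $\|x^k-\bar x\|$ then has limit zero. ∎

## 4. Superlinear Convergence without Metric Subregularity

Let $K(\varepsilon)$ be the first index $k$ with $\|\mathcal G(x^k)\|\le\varepsilon$. Then $N(\varepsilon)$ is the number of evaluations of $\nabla f$ in the iterations $k<K(\varepsilon)$. Write $\ell:=\log(1/\varepsilon)$, and let $S(\varepsilon)$ be the set of indices $k_0\le k<K(\varepsilon)$ at which Step 3 is used. We first show that the other two steps have negligible cost.

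**Lemma 4.1.** *We have $\sum_{k\in S(\varepsilon)}\ell_k\le3\ell$. As $\varepsilon\downarrow0$, the evaluations outside Step 3 contribute $O((\log\ell)^{n+6})$ to $N(\varepsilon)$.*

*Proof.* By Theorem 3.1, the numbers $\ell_k$ with $k_0\le k<K(\varepsilon)$ increase and are less than $\ell$. Each use of Step 3 multiplies $\ell_k$ by at least $3/2$. Summing a geometric series proves the first assertion. It also follows that $|S(\varepsilon)|=O(\log\ell)$, and hence $j:=j_{K(\varepsilon)}=O(\log\ell)$.

By (3.10), every iteration in this range multiplies $\ell_k$ by at least $1+1/(2j)$. Thus $K(\varepsilon)=O((\log\ell)^2)$. In one iteration, Step 1 uses $O(1)$ evaluations. Step 2 makes at most $j^3$ trials, each consisting of at most $8j$ calls of BOX with at most $j^n$ nodes and one evaluation for the tests. The total is $O(K(\varepsilon)j^{n+4})$. ∎

**Lemma 4.2.** *Let $m\in\{1,2,4,\dots\}$, and let $\Omega$ be the open ball of radius $5n/m$ about $\bar x$. If $f\in\mathcal S^\sigma(\Omega)$ for some $\sigma\ge m^{2^{n-1}}$, then*
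$$\limsup_{\varepsilon\downarrow0}\frac{N(\varepsilon)}{\log(1/\varepsilon)}\le\frac{192\,C_n}m.\tag{4.1}$$

*Proof.* Keep $m$ fixed and consider a large index $k$ at which Step 3 is used. Since $\ell_k\to\infty$, the initial radius is at most $1/m$. We show that the sweep with $R=1/m$ passes (3.8) if it is reached.

By (2.2), we have $\|z-x^k\|\le\|x^k-\bar x\|+\beta r_k^2\le R$ for large $k$. The closed ball of radius $4nR$ about $x^k$ then also lies in $\Omega$. Apply Proposition 2.3 with $\sigma_i=m_i\le\sigma$. Since $\delta_i^{m_i}=R^{m_i}\eta\le\eta$, the hypothesis of Lemma 3.2(ii) holds with $e=O(\eta)$, where the constant does not depend on $k$.

Now $\eta=r_k^{32}$, $\lambda=r_k^2$ and $\Lambda=O(r_k^{-4})$. Hence $\Delta=O(r_k^{13})$, and (3.3) gives
$$\|\nabla\Phi(y)\|=O(r_k^{-8+13-2})=O(r_k^3).$$
Since $r_k\le2^{-k}$, we have $r_k/\theta_k\to0$. Thus (3.8) holds for large $k$.

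By (3.9), all but finitely many uses of Step 3 cost at most $64C_n\ell_k/m$ evaluations. Lemma 4.1 now yields
$$N(\varepsilon)\le\frac{192\,C_n}m\,\ell+O\big((\log\ell)^{n+6}\big),$$
which proves (4.1). ∎

The right-hand side of (4.1) does not depend on $f$ or $g$. The size of the derivatives of $f$ affects only how soon the estimate takes effect. This gives the main theorem.

**Theorem 4.1.** *Let Assumption 1.1 hold, and let $\bar x$ be the limit of the sequence generated by Algorithm 1 from any starting point.*

**(i)** *If $f$ is $C^\infty$ in a neighborhood of $\bar x$, then*
$$N(\varepsilon)=o\big(\log(1/\varepsilon)\big)\quad\text{as }\varepsilon\downarrow0.$$
*Consequently, the least residual $\gamma_M$ among the iterates produced within $M$ evaluations of $\nabla f$ converges R-superlinearly, that is, $\gamma_M^{1/M}\to0$.*

**(ii)** *If $f\in\mathcal S^\sigma(\Omega)$ for some $\sigma\ge1$ and every open ball $\Omega$, then*
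$$\limsup_{\varepsilon\downarrow0}\frac{N(\varepsilon)}{\log(1/\varepsilon)}\le384\,C_n\,\sigma^{-1/2^{n-1}}.$$
*In particular, $N(\varepsilon)=O(\log(1/\varepsilon))$ under Assumption 1.1 alone.*

*Proof.* (i) For every sufficiently large power of two $m$, the closed ball of radius $5n/m$ about $\bar x$ lies in an open set on which $f$ is $C^\infty$. Lemma 4.2 applies to each such $m$, so the upper limit in (4.1) is zero. Given $\tau\in(0,1)$, it follows that $N(\tau^M)\le M$ for large $M$. Hence $\gamma_M\le\tau^M$ for large $M$.

(ii) Apply Lemma 4.2 with the largest power of two $m\le\sigma^{1/2^{n-1}}$. The last assertion is the case $\sigma=1$. ∎

**Remark 4.1.** The same rates hold for objective values. The point $p^k:=x^k-\mathcal G(x^k)$ satisfies $\mathcal G(x^k)+\nabla f(p^k)-\nabla f(x^k)\in\partial F(p^k)$. Therefore
$$F(p^k)-F^*\le(1+L_1)\|\mathcal G(x^k)\|\,\|p^k-\bar x\|.$$

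**Remark 4.2.** The corrections access $g$ only through proximal points and the values of $g$ at those points. The proof of Lemma 4.2 with $m=1$ shows that $R\le1$ in all late iterations. Each call of BOX before iteration $K(\varepsilon)$ thus makes $O(\ell)$ cuts and uses a polynomial with $O(\ell)$ coefficients. There are at most $N(\varepsilon)$ such calls. Hence, for fixed $n$, Steps 2 and 3 together require $O(\ell^2)$ proximal evaluations and a number of real arithmetic operations polynomial in $\ell$.

## 5. Fast Local Convergence for Losses of Finite Smoothness

We now show that the global correction is eventually not used when $\sigma q>1$. Throughout this section $k$ is large, and we write $r:=r_k=\|\mathcal G(x^k)\|$.

**Lemma 5.1.** *Suppose that $\partial F$ is metrically $q$-subregular at $(\bar x,0)$ with $q\in(0,1]$, and that $f\in\mathcal S^\sigma(\Omega)$ for a ball $\Omega$ about $\bar x$, where $\sigma q>1$. Then there is a fixed triple $(m,a,b)$ with $b+q>1$ such that, for all large $k$, the corresponding trial of Step 2 yields a point $y$ satisfying (3.8) and $\|\mathcal G(y)\|=O(r^{b+q})$.*

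*Proof.* Since $(\sigma-1)q>1-q$, there are rational numbers $a\in(0,q)$ and $b\in(1-q,1)$ with $(\sigma-1)a>b$. Choose a common denominator $m\ge\sigma$ so large that
$$(\sigma-1)a-b>2/m.\tag{5.1}$$
Apply (2.2) with $x^*$ the projection of $x^k$ onto $\mathcal X^*$. These projections are bounded, so Proposition 2.1 gives $\|z-x^k\|=O(r^q)$. In particular, $\|z-x^k\|\le r^a$ for large $k$.

Suppose that $\|y-z\|\le r^t$ before the call of BOX with exponent $t\ge a$. The cube $Q$ then contains $z$, so $y_Q=z$ and we may take $D=2\sqrt n\,r^t$. For large $k$ we have $Q\subset\Omega$, and Proposition 2.3 gives $e=O(r^{\sigma t})$. By (3.1) and (5.1), the output satisfies
$$\|\hat y-z\|^2=O\big(r^{(\sigma+1)t-b}+r^{27+2t}\big)=o\big(r^{2t+2/m}\big).$$
Thus $\|\hat y-z\|\le r^{t+1/m}$ for large $k$. Induction over the finitely many values of $t$ shows that the final point satisfies $\|y-z\|\le r^8$.

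It follows that $\|\nabla\Phi(y)\|\le\Lambda r^8=O(r^4)$, which implies (3.8) for large $k$. Also $\|y-x^k\|=O(r^q)$, so (2.3) gives $\|\mathcal G(y)\|=O(r^4+r^{b+q})=O(r^{b+q})$. ∎

The next estimate comes from [12, Lemma 4.1 and the proof of Theorem 4.1]. We include the argument because our iterates are generated differently.

**Lemma 5.2.** *Suppose that $\nabla^2f$ exists and is Lipschitz continuous near $\bar x$, that $\partial F$ is metrically $q$-subregular at $(\bar x,0)$ with $\rho\le q\le1$, and that $\|B_k-\nabla^2f(x^k)\|=O(r)$. Then $\|\hat x^k-x^k\|=O(r^q)$ and $\|\mathcal G(\hat x^k)\|=O(r^{\rho+q})$.*

*Proof.* Let $\pi$ be the projection of $x^k$ onto $\mathcal X^*$, and let $d:=\|x^k-\pi\|=O(r^q)$. For large $k$ we have $\alpha_k=cr^\rho$, and hence $d+r=O(\alpha_k)$. The mapping
$$\Psi(y):=\nabla f(x^k)+H_k(y-x^k)+\partial g(y)$$
is $\alpha_k$-strongly monotone. The definition of $\xi^k$ and the optimality of $\pi$ give
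$$(I-H_k)\xi^k\in\Psi(\hat x^k-\xi^k),\qquad\nabla f(x^k)-\nabla f(\pi)+H_k(\pi-x^k)\in\Psi(\pi).$$
The first vector has norm $O(r^{1+\rho})=O(\alpha_kr)$. The second has norm $O(d^2+rd+\alpha_kd)=O(\alpha_kd)$. Therefore $\|\hat x^k-\xi^k-\pi\|=O(r+d)$, and so $\|\hat x^k-x^k\|=O(r^q)$. By nonexpansiveness of $\operatorname{Prox}_g$,
$$\begin{aligned}\|\mathcal G(\hat x^k)\|&\le\|\xi^k\|+\|\nabla f(\hat x^k)-\nabla f(x^k)-H_k(\hat x^k-x^k)\|\\&=O(r^{1+\rho}+r^{2q}+r^{\rho+q})=O(r^{\rho+q}).\qquad∎\end{aligned}$$

**Theorem 5.1.** *In addition to Assumption 1.1, suppose that $\partial F$ is metrically $q$-subregular at $(\bar x,0)$ with $q\in(0,1]$, and that $f\in\mathcal S^\sigma(\Omega)$ for a ball $\Omega$ about $\bar x$, where $\sigma q>1$.*

**(i)** *Step 3 is used finitely often, and the number of evaluations per iteration is bounded. There is an integer $\bar\jmath\ge j_0$ such that*
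$$\|\mathcal G(x^{k+1})\|\le\|\mathcal G(x^k)\|^{1+1/\bar\jmath}\quad\text{for all large }k.$$
*Hence $N(\varepsilon)=O(\log\log(1/\varepsilon))$, and $\operatorname{dist}(x^k;\mathcal X^*)\to0$ R-superlinearly.*

**(ii)** *Suppose further that $\sigma=2$, $\rho\in[1/2,q]$ and $\|B_k-\nabla^2f(x^k)\|=O(\|\mathcal G(x^k)\|)$. Then (1.2) holds. If $q=\rho=1$, then $\operatorname{dist}(x^k;\mathcal X^*)$ converges Q-quadratically. If $1+1/j_0<\rho+q$, then all late iterations end in Step 1.*

*Proof.* (i) Suppose that Step 3 is used infinitely often, so that $j_k\to\infty$. Take $(m,a,b)$ from Lemma 5.1. For all large $k$ we have $j_k\ge m$ and $1/j_k\le(b+q-1)/2$. The corresponding trial is then available in Step 2 and passes both tests. Thus Step 3 is not reached for large $k$, a contradiction.

Consequently $j_k$ is eventually equal to some $\bar\jmath$, which bounds the cost of an iteration. The remaining assertions follow from (3.10) and Proposition 2.1.

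(ii) If $1+1/\bar\jmath\ge\rho+q$, then (1.2) follows from (i). Otherwise Lemma 5.2 and the relation $r_k^q/\theta_k\to0$ show that $\hat x^k$ is accepted for all large $k$, and (1.2) follows from that lemma. The second case must occur if $1+1/j_0<\rho+q$. When $q=\rho=1$, Proposition 2.1 shows that the residual and the distance are comparable near $\bar x$, which gives the quadratic rate for the distance. ∎

## 6. Sharpness of the Assumptions and Rates

A *deterministic local method* generates query points $y^1,y^2,\dots$, each determined by $g$ and by the germs of $f$ at the preceding query points. It may thus use the values and all existing derivatives of $f$ at those points. Its iterates are counted among its queries.

The proof below follows the classical resisting-oracle argument for bisection [13, 16]. A related logarithmic lower bound for uniformly convex functions, in a dimension that grows with the accuracy, is due to Bai [1].

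**Theorem 6.1.** *Fix $n\ge1$ and a deterministic local method, and let $g=0$.*

**(i)** *For each $\sigma\in(1,\infty)$ there is $f$ satisfying Assumption 1.1, of class $\mathcal S^\sigma$ on every ball and with a unique minimizer $x^*$, such that $\partial F$ is metrically $q$-subregular at $(x^*,0)$ for all $q\in(0,1/\sigma]$ and*
$$\|\mathcal G(y^k)\|\ge16^{-\sigma k}\quad\text{for all }k.$$

**(ii)** *For each positive sequence $\{\varepsilon_k\}$ with $\varepsilon_k^{1/k}\to0$ there is $f\in C^\infty$ satisfying Assumption 1.1, with a unique minimizer $x^*$, such that*
$$\|\mathcal G(y^k)\|\ge\varepsilon_k\quad\text{and}\quad\|y^k-x^*\|\ge\tfrac12\,16^{-k}\quad\text{for all }k.$$

*Proof.* Here $\mathcal G=\nabla f$. It suffices to treat $n=1$. For $n>1$, apply the construction to the first coordinates of the queries and add $\frac12\sum_{i\ge2}x_i^2$ to $f$.

Fix an even convex $C^\infty$ function $\psi$ that is constant on $[-\frac12,\frac12]$ and equals $|t|$ for $|t|\ge\frac34$. Let $h_k:=16^{-k}$. Take positive numbers $A_k$ with $A_{k+1}\le A_k/2$, and put $a_k:=A_k-A_{k+1}\ge A_{k+1}$. For $c_0:=0$ and any choice of signs in $c_k:=c_{k-1}\pm2h_k$, the intervals $I_k:=[c_k-h_k,c_k+h_k]$ decrease to a point $x^*$. Define
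$$d_k:=\frac{A_kc_k-A_{k+1}c_{k+1}}{a_k},\qquad f_k(x):=a_kh_k\,\psi\Big(\frac{x-d_k}{h_k}\Big),\qquad f:=\sum_{k\ge1}f_k.$$
The function $f$ is convex and continuously differentiable.

We have $|d_k-c_k|\le h_k/8$. Hence $f_k$ is constant on a neighborhood of $I_{k+1}$ and equals $a_k|x-d_k|$ outside $I_k$. The sum $\sum_{i\ge k}a_id_i$ telescopes to $A_kc_k$, and so
$$f(x)=\sum_{i<k}f_i(x)+A_k|x-c_k|\quad\text{for }x\notin I_k.\tag{6.1}$$
Thus the restriction of $f$ to the open set $\mathbb R\setminus I_k$ depends only on $c_1,\dots,c_k$. Since $x^*$ minimizes every $f_i$, no two derivatives $f_i'(x)$ have opposite signs. It follows from (6.1) that
$$|f'(x)|\ge A_k\quad\text{for }x\notin I_k.\tag{6.2}$$
In particular, $x^*$ is the only minimizer.

We choose the signs inductively. If $y^i\notin I_i$ for all $i<k$, then (6.1) shows that $y^k$ is determined by $c_1,\dots,c_{k-1}$. The two candidates for $I_k$ are disjoint, so we can arrange that $y^k\notin I_k$. Then $|f'(y^k)|\ge A_k$. Moreover, $|y^k-x^*|\ge h_k/2$ because $x^*\in I_{k+1}$.

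For (i), take $A_k:=h_k^\sigma$ and $p:=\lceil\sigma\rceil-1\ge1$. The series of derivatives of orders $1,\dots,p+1$ converge uniformly, since $a_kh_k^{-p}\le h_k^{\sigma-p}$. In particular, $f''$ is bounded. The functions $f_k^{(p+1)}$ are Hölder continuous with exponent $\sigma-p$ and a common constant, because $a_kh_k^{-\sigma}\le1$. Their supports lie in the disjoint sets $I_k\setminus I_{k+1}$, so their sum is Hölder continuous with twice that constant. Finally, for $x\in I_{k-1}\setminus I_k$, estimate (6.2) gives
$$|x-x^*|\le32h_k\le32\,|f'(x)|^{1/\sigma}.$$
This proves subregularity with exponent $1/\sigma$, and hence with every smaller positive exponent.

For (ii), take $A_k:=2^{-k}\sup_{i\ge k}2^i\varepsilon_i$. Then $A_k\ge\varepsilon_k$, $A_{k+1}\le A_k/2$ and $A_k^{1/k}\to0$. Therefore $\sum_ka_kh_k^{-p}<\infty$ for every $p$, so $f$ is $C^\infty$ and $f''$ is bounded. ∎

Consider the class of problems (1.1) whose gradient has smoothness $\sigma\in(1,\infty]$ and whose subgradient mapping is metrically $q$-subregular at the solutions. Here $q\in[0,1]$, and $q=0$ means that no subregularity is assumed. Theorems 4.1, 5.1 and 6.1 show that a deterministic local method with R-superlinear residual convergence per evaluation on this class exists **if and only if $\sigma=\infty$ or $\sigma q>1$**, and that Algorithm 1 is such a method in all these cases. By Theorem 6.1(ii), the conclusion for $C^\infty$ losses cannot be strengthened to any prescribed superlinear rate, nor to superlinear convergence of the distance to the solution set.
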